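# Optimal Reversible Unicycle Motion Planning in Polygons: Hardness of Parallel Parking and a Universal Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robots that drive both forward and backward are routinely asked to reach a goal pose with the least travel and turning. We study the complexity of this task for a point unicycle in a polygon, when the cost is the integral of an absolute norm of the linear and angular velocities. These costs include weighted travel plus turning, the travel time of a differential drive, and the path length of a Reeds–Shepp car. We prove that exact planning is NP-hard already for parallel parking in a rectangular room with alcoves along one wall. The reduction is an ordinary polynomial reduction for rational polygonal norms and the Euclidean norm. For an arbitrary absolute norm, it uses the digits of three constants as advice. Conversely, for every efficiently evaluable absolute norm, we compute a $(1+\varepsilon)$-optimal unicycle motion in any polygon with holes, in time polynomial in the input size and $1/\varepsilon$. No clearance is assumed, and the same roadmaps serve all normalized norms. For interior start and goal positions, both results also apply to the optimal values of Reeds–Shepp planning and of dual-headway feedback planning for travel plus turning.

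## I. Introduction

Warehouse robots, service robots and cars must often arrive at a prescribed position with a prescribed heading. Near a dock or a parking space, they do so by alternating forward and backward motion. İşleyen, Kadu, van de Molengraft and Arslan [1] designed forward and backward *dual-headway* controllers for this purpose, and certified their safety by convex hulls. They combined these controllers in a sampling-based planner that aims at minimal travel and turning. Their evidence for its quality is numerical, which leaves a basic question open: how close to the true minimum can an efficient planner come?

In this paper, we answer this question for a point robot in a polygon, and for all costs given by absolute norms at once. Finding the exact optimum is intractable, even in a room that contains no obstacles. Any prescribed relative accuracy, however, can be reached in fully polynomial time, however narrow the passages are.

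### A. Motivation and Related Literature

*1) Optimal Unicycle Motion:* Without obstacles, optimal motions are known for the reversible car [2], [3] and for differential drives that minimize time [4] or wheel rotation [5]. Each solution relies on the extremals of its own cost. With obstacles, a shortest path for a reversible car need not exist [6]. Available planners offer asymptotic optimality under clearance conditions [7], resolution-dependent accuracy [8], or local optimality [9]. These guarantees do not bound the worst-case time needed for a given relative error.

*2) Complexity of Motion Planning:* Shortest *forward* paths of bounded curvature among polygonal obstacles are NP-hard to find [10], [11]. The proofs use path encoding [12], which creates exponentially many routes around obstacles. Diffuse reflection paths in polygons with holes are hard by a reduction from Partition [13]. Approximation algorithms for forward bounded-curvature paths appear in [14]–[16], where [14] and [15] compete only against robust paths. We know of no published hardness result, and no clearance-independent fully polynomial scheme, for the reversible problems above.

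Our hardness construction has a single homotopy class. It uses the classical link between small-angle motion, the Heisenberg group and the isoperimetric problem in a normed plane [17], [18]. Our algorithm uses geometrically spaced Steiner points, as in [19], together with convex hull safety tests in the spirit of [1].

### B. Contributions and Organization of the Paper

For a point unicycle in a polygon with an absolute norm cost, we prove the following.

- Optimal parallel parking in a simple rectilinear polygon is NP-hard, with advice for general norms and without advice for the standard ones (Theorem 1).
- For efficiently evaluable norms, there is a fully polynomial approximation scheme that needs no clearance assumption (Theorem 2).
- For interior endpoints, both conclusions hold for the optimal Reeds–Shepp length and for the optimal travel plus turning of dual-headway plans (Corollary 1).

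Section II defines the problem. Section III presents the hardness result and Section IV the approximation scheme. Section V concludes, and the proofs are in the Appendix.

## II. Optimal Reversible Unicycle Motion

### A. Kinematic Unicycle Model and Motion Cost

The free space $\mathcal F\subset\mathbb R^2$ is compact, connected, and bounded by disjoint simple polygons with rational vertices. A *motion* is an absolutely continuous curve $(\mathbf x,\theta):[0,T]\to\mathcal F\times\mathbb R$ with
$$\dot{\mathbf x}=v\,\mathbf e_\theta,\qquad \dot\theta=\omega,\qquad \mathbf e_\theta=(\cos\theta,\sin\theta).$$
The start and goal poses are given by rational points and rational direction vectors. The set $V$ consists of the vertices of $\mathcal F$ and the start and goal positions, and $n=|V|$.

Let $N$ be an *absolute* norm on $\mathbb R^2$, meaning that $N(v,\omega)=N(|v|,|\omega|)$. We choose the units of length and cost so that $N(1,0)=N(0,1)=1$. Then $N$ is nondecreasing in $|v|$ and $|\omega|$, and
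$$\max(|v|,|\omega|)\le N(v,\omega)\le |v|+|\omega|.$$
The *cost* of a motion is $J=\int N(v,\omega)\,dt$, and $J^*$ is its infimum over all motions from start to goal. We call $\int|v|$ the *travel*, $\int|\omega|$ the *turning*, and their sum the *effort*.

The $\ell_1$ norm gives travel plus turning, which is also the minimal time of a differential drive with bounded wheel speeds [4]. The $\ell_\infty$ norm gives total wheel rotation [5], and the $\ell_2$ norm gives sub-Riemannian length.

### B. Small-Angle Motion

Fix a reference pose. Let $Y$ be the coordinate along its heading and $X$ the coordinate across it. While the heading differs from the reference by less than $\pi/2$, its slope $P$ is defined, and
$$\dot X=P\dot Y.\tag{1}$$
The *flat cost* of a solution of (1) is $E=\int N(\dot Y,\dot P)\,dt$.

**Lemma 1** *(Small-Angle Scaling)* If $|P|\le p$, then $(1+p^2)^{-1}E\le J\le(1+p^2)E$. The dilation $(X,Y)\mapsto(\mu^2X,\mu Y)$ multiplies both $P$ and $E$ by $\mu$.

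*Proof.* Use $|v|=|\dot Y|\sqrt{1+P^2}$, $|\omega|=|\dot P|/(1+P^2)$, and the homogeneity of $N$. ∎

### C. Cars and Dual-Headway Plans

A *Reeds–Shepp path* is a motion with $|\omega|\le|v|$.

The forward dual-headway controller of [1] steers toward a pose $(\mathbf x^*,\theta^*)$ using the points
$$\mathbf x_h=\mathbf x+\kappa\|\mathbf x-\mathbf x^*\|\mathbf e_\theta,\qquad \mathbf x_t^*=\mathbf x^*-\kappa\|\mathbf x-\mathbf x^*\|\mathbf e_{\theta^*}.$$
It imposes $\dot{\mathbf x}_h=\kappa_r(\mathbf x_t^*-\mathbf x_h)$ with $\kappa_r>0$, and the backward controller is symmetric. We fix $0<\kappa<1/3$. On the forward domain, the robot moves forward, its distance to $\mathbf x^*$ decreases to zero, and it stays in $\operatorname{conv}(\mathbf x,\mathbf x_h,\mathbf x_t^*,\mathbf x^*)$ [1, Lemma 1 and Props. 1, 3, 4, 6].

A *dual-headway plan* is a finite sequence of poses from start to goal. Each pose is steered to the next by one of the two controllers on its domain, and the corresponding convex hull lies in $\mathcal F$. We charge a plan the actual effort of its closed-loop trajectories.

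**Proposition 1** *(Equality of Optimal Values)* Suppose that the start and goal positions are interior points of $\mathcal F$. The infimal length of Reeds–Shepp paths equals $J^*$ for $N=\ell_\infty$. The infimal effort of dual-headway plans equals $J^*$ for $N=\ell_1$.

*Proof.* See Appendix A. ∎

## III. Hardness of Optimal Parallel Parking

A robot that faces across a corridor can move along it by shunting between the walls. An alcove allows one longer stroke, which makes sideways progress cheaper. We design alcoves that all offer the same best price per unit of progress, but each for only one amount of progress. Parking at that price then requires the chosen amounts to add up exactly.

### A. Alcove Rooms

For $|\varphi|\le1$, let $g(\varphi)=\inf_{\zeta\in\mathbb R}\,[N(1,\zeta)-\varphi\zeta]$. This function is even, concave and continuous, and $1-|\varphi|\le g(\varphi)\le1$. It satisfies
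$$N(v,\omega)\ge\varphi\,\omega+g(\varphi)|v|.\tag{2}$$
Equality holds if $|\varphi|<1$, $g'(\varphi)$ exists and $\omega=-g'(\varphi)|v|$. It also holds if $v=0$ and $\varphi=\operatorname{sign}\omega$.

Put $e_0=10^{-3}$. For $|e-e_0|\le e_0/2$, define
$$a(e)=\frac{2}{2-e}\int_{e-1}^{1}g,\qquad b(e)=\frac2e\int_{-1}^{e-1}g,\qquad \gamma(e)=g(e-1).$$
Then $1\le a\le2$, $0\le b\le2$, and
$$a'=\frac{a-2\gamma}{2-e},\qquad b'=\frac{2\gamma-b}{e}.\tag{3}$$
We call $a(e_0)$, $b(e_0)$ and $\gamma(e_0)$ the *constants of $N$*.

An *alcove room* is the union of $[-1,D+1]\times[0,1]$ and alcoves $[l_j,l_j+w_j]\times[1,1+h_j]$. The alcoves are at least $2$ apart, with $e_0\le h_j\le2e_0$ and $\frac12\le w_j\le3$. A *parking maneuver* is an absolutely continuous solution $(X,Y,P)$ of (1) in the room, from $(0,0,0)$ to $(D,0,0)$. To alcove $j$ we assign the function
$$B_j(e)=a(e)+h_j\,b(e)-\Big(2-e-\frac{e}{h_j}\Big)w_j.$$

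### B. Cost of Parking Maneuvers

The following bound allows arbitrarily many reversals, partial entries and repeated visits.

**Proposition 2** *(Parking Lower Bound)* For every parking maneuver, there is a finite, possibly empty, sequence of alcoves $j_1,\dots,j_\nu$ such that
$$E\ge(2-e)D+\sum_{i=1}^{\nu}B_{j_i}(e)\qquad\text{whenever }|e-e_0|\le e_0/2.$$

*Proof.* See Appendix B. ∎

Suitably tuned alcoves attain this bound.

**Proposition 3** *(Tuned Alcoves)* For each $c\in[800,801]$, there are $h\in(e_0,2e_0)$ and $w\in(\frac12,3)$ with $B(e_0)=0$ and $B'(e_0)=c$. They are computable to $\ell$ bits in polynomial time from $O(\ell)$ bits of $c$ and of the constants of $N$. If the left end $l$ of this alcove satisfies $299\le l-s\le501$, then some solution of (1) joins $(s,0,0)$ to $(s+c,0,0)$ with $E=(2-e_0)c$. It stays in the union of $[s,s+c]\times[0,1]$ and the alcove.

*Proof.* See Appendix C. ∎

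### C. Reduction from Subset Sum

**Theorem 1** *(Hardness of Parallel Parking)* Let $N$ be any absolute norm. Subset Sum reduces to deciding whether $J^*$ is at most a given rational number. The reduction runs in polynomial time and reads polynomially many bits of the constants of $N$. In its instances, $\mathcal F$ is a rectangle with rectangular alcoves along one side. The start and goal are interior poses that differ by a sideways translation.

Hence the problem is NP-hard whenever the constants of $N$ are computable in polynomial time. This includes $\ell_1$, $\ell_2$, $\ell_\infty$ and all rational polygonal absolute norms. No absolute norm admits a polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof.* See Appendix D. ∎

For travel plus turning, reversing is the source of this hardness. If $v\ge0$ is imposed, replacing a subpath by a free chord increases neither travel nor turning, so it suffices to search the visibility graph; compare [20].

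## IV. Near-Optimal Planning with a Universal Roadmap

### A. Motion Primitives and Roadmap

We use three primitives.

1. A *turn in place*, whose weight is its angle.
2. A forward or backward *segment* in $\mathcal F$, whose weight is its length.
3. A forward or backward *fillet* with control points $\mathbf a,\mathbf b,\mathbf c$, where $\operatorname{conv}(\mathbf a,\mathbf b,\mathbf c)\subseteq\mathcal F$.

For a fillet, let $\ell\le\ell'$ be the lengths of the sides $[\mathbf a,\mathbf b]$ and $[\mathbf b,\mathbf c]$ in increasing order. Let $\phi<\pi/2$ be the exterior angle at $\mathbf b$. The robot follows the two sides and rounds the corner by the circular arc tangent to them at distance $\ell$ from $\mathbf b$. The weight is $N(2\ell,\phi)+\ell'-\ell$. In the language of [1], $\mathbf b$ is both the headway point of one pose and the tailway point of the other.

A *scheme* is a finite concatenation of primitives. Its cost is at most its weight.

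For a finite set $S$ with $V\subseteq S\subset\mathcal F$, the *roadmap* $G(S)$ has as nodes the start, the goal, and all poses at a point of $S$ that head toward or away from another point of $S$. Its edges are the primitives between these nodes with control points in $S$. Only the edge weights depend on $N$.

### B. Convex Decomposition of Unicycle Motion

Let $r(\mathbf x)$ be the distance from $\mathbf x$ to the nearest visible point of $V$. It equals the geodesic distance to $V$, so it is 1-Lipschitz along paths in $\mathcal F$. For $\mathbf x\notin V$, let $K(\mathbf x)$ be the component containing $\mathbf x$ of the intersection of $\mathcal F$ with the open disc of radius $r(\mathbf x)$ about $\mathbf x$. All implied constants below are absolute.

**Lemma 2** *(Local Geometry)*

(i) The set $K(\mathbf x)$ is convex. If it contains a disc of radius $R$, then every line through $\mathbf x$ contains a segment in $K(\mathbf x)$ of length $R/3$ with endpoint $\mathbf x$.

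(ii) Let $[\mathbf z,\mathbf x]$ and $[\mathbf x,\mathbf x']$ lie in $\mathcal F$. Then a convex polygonal chain in $\mathcal F\cap\operatorname{conv}(\mathbf z,\mathbf x,\mathbf x')$ joins $\mathbf z$ to $\mathbf x'$. Its inner vertices are in $V$, and its length is at most $\|\mathbf z-\mathbf x\|+\delta$, where $\delta=\|\mathbf x-\mathbf x'\|$.

(iii) In (ii), suppose that $\mathbf z$ and all points of $V\setminus\{\mathbf x'\}$ visible from $\mathbf x$ are at distance at least $\ell\ge10\delta$ from $\mathbf x$. Then all edge directions of the chain are within $O(\delta/\ell)$ of that of $\mathbf x-\mathbf z$, and its turning is $O(\delta/\ell)$.

*Proof.* See Appendix E. ∎

Fix $0<\lambda\le1/100$. A pose $(\mathbf x,\theta)$ *aims at* $\mathbf u\in V$ if $[\mathbf x,\mathbf u]\subseteq\mathcal F$, $\|\mathbf x-\mathbf u\|\le2\lambda$, and $\mathbf u$ is within $20\lambda\|\mathbf x-\mathbf u\|$ of the heading line. Such a pose can reach $\mathbf u$ at cost $O(\lambda)$. A *leg* is a motion that aims at no point of $V$, except possibly at its first and last instants.

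Choose $r_0\le1$ so that the open disc of radius $r_0$ about each $\mathbf u\in V$ contains no other point of $V$ and meets only edges through $\mathbf u$. We can take $\log(1/r_0)$ polynomial in the input size.

The next lemma is the key observation. Short parts of a leg pass the convex hull test automatically, whatever their clearance.

**Lemma 3** *(Convex Hulls Along Legs)*

(i) Let a part of a leg have effort at most $\lambda$, and let its positions have convex hull $C$ and diameter $d$. Then $C\subseteq\mathcal F$, the interior of $C$ avoids $V$, and $r\ge\lambda d/2$ along this part.

(ii) A leg of effort at most $W$ either lies within $\lambda r_0$ of one point of $V$, or stays at distance at least $r_{\min}:=\lambda^2r_0\exp(-W/\lambda)$ from $V$.

*Proof.* See Appendix F. ∎

A motion whose convex hull is free can be simplified without knowing the extremals of $N$.

**Lemma 4** *(Simplification in a Convex Hull)* Let $W\ge2$, $0<d\le W$ and $0<\eta\le1/100$. Consider a motion of effort at most $W$ whose convex hull $C\subseteq\mathcal F$ has diameter at most $d$ and no point of $V$ in its interior. Suppose that its endpoints are at least $d/4$ apart and satisfy $r\ge\lambda d/2$.

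Then some scheme with the same end poses has weight at most $J+O(\eta W^2)$. For some $M$ polynomial in $W$, $1/\lambda$ and $1/\eta$, it has these properties:

- It has at most $M$ primitives, and all its segments and fillet sides have length at least $d/M$.
- Its control points satisfy $d/M\le r\le d+\max_Cr$.
- Its fillet triangles remain in $\mathcal F$ when their corners move by at most $d/M$.

*Proof.* See Appendix G. ∎

### C. Fully Polynomial Approximation

**Proposition 4** *(Universal Roadmap)* Given $W\ge n$ and $0<\varepsilon<1$, one can compute a set $S$, independent of $N$, in time polynomial in the input size, $W$ and $1/\varepsilon$, with the following property. For every normalized absolute norm and every motion from start to goal of effort at most $W$, the roadmap $G(S)$ has a path from start to goal of weight at most $J+\varepsilon$.

*Proof.* See Appendix H. ∎

**Theorem 2** *(Approximation Scheme)* Let $N$ be an absolute norm that can be evaluated to any precision in polynomial time. Given $\mathcal F$, the two poses and $\varepsilon>0$, one can compute a motion of cost at most $(1+\varepsilon)J^*$, and an estimate of $J^*$ within a factor $1+\varepsilon$. The running time is polynomial in the binary input size and $1/\varepsilon$. The motion consists of segments, turns in place and elliptical arcs.

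*Proof.* See Appendix I. ∎

Together with Proposition 1, the two theorems give the following.

**Corollary 1** *(Cars and Feedback Plans)* For interior start and goal positions, consider either the infimal Reeds–Shepp length or the infimal effort of dual-headway plans. Comparing it with a rational number is NP-hard, even in simple rectilinear polygons. It can be approximated within a factor $1+\varepsilon$ in fully polynomial time in every polygon with holes.

The corollary concerns optimal values. An explicit car path may need exponentially many reversals, for example to turn around in a very narrow corridor.

## V. Conclusions

For a reversible point unicycle in a polygon, the choice of absolute norm does not change the basic complexity picture, apart from the computability conditions on the norm. Exact planning is hard even for parallel parking, and $(1+\varepsilon)$-optimal planning takes fully polynomial time.

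The hard instances use exponentially small geometry and exponentially small cost gaps. By Theorem 2, inverse-polynomial relative gaps cannot give NP-hardness unless $\mathrm P=\mathrm{NP}$. The degree of our polynomial is large, so the roadmap is a worst-case guarantee and not yet a practical planner. Smaller roadmaps, and the curved free-space boundaries produced by a disc-shaped robot, remain to be studied.

## References

[1] A. İşleyen, A. Kadu, R. van de Molengraft, and Ö. Arslan, "Adaptive dual-headway unicycle pose control and motion prediction for optimal sampling-based feedback motion planning," arXiv:2412.10350, 2024.

[2] J. A. Reeds and L. A. Shepp, "Optimal paths for a car that goes both forwards and backwards," *Pacific J. Math.*, vol. 145, 1990.

[3] H. J. Sussmann and G. Tang, "Shortest paths for the Reeds–Shepp car," Rutgers Univ., Tech. Rep. SYCON-91-10, 1991.

[4] D. J. Balkcom and M. T. Mason, "Time optimal trajectories for bounded velocity differential drive vehicles," *Int. J. Robot. Res.*, vol. 21, 2002.

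[5] H. Chitsaz, S. M. LaValle, D. J. Balkcom, and M. T. Mason, "Minimum wheel-rotation paths for differential-drive mobile robots," *Int. J. Robot. Res.*, vol. 28, 2009.

[6] G. Desaulniers, "On shortest paths for a car-like robot maneuvering around obstacles," *Robot. Auton. Syst.*, vol. 17, 1996.

[7] E. Schmerling, L. Janson, and M. Pavone, "Optimal sampling-based motion planning under differential constraints: the driftless case," arXiv:1403.2483, 2014.

[8] D. Nistér, J. Soundararajan, Y. Wang, and H. Sane, "Nonholonomic motion planning as efficient as piano mover's," arXiv:2306.01301, 2023.

[9] I. Ibrahim, W. Decré, and J. Swevers, "Kinematically constrained marching for optimal Reeds–Shepp nonholonomic path planning on 2-D Cartesian grids," *IEEE Trans. Robot.*, vol. 42, 2026.

[10] J. Reif and H. Wang, "The complexity of the two dimensional curvature-constrained shortest-path problem," in *WAFR*, 1998.

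[11] D. Kirkpatrick, I. Kostitsyna, and V. Polishchuk, "Hardness results for two-dimensional curvature-constrained motion planning," in *CCCG*, 2011.

[12] J. Canny and J. Reif, "New lower bound techniques for robot motion planning problems," in *FOCS*, 1987.

[13] I. Kostitsyna, M. Löffler, V. Polishchuk, and F. Staals, "On the complexity of minimum-link path problems," arXiv:1603.06972, 2016.

[14] P. Jacobs and J. Canny, "Planning smooth paths for mobile robots," in *ICRA*, 1989.

[15] P. K. Agarwal and H. Wang, "Approximation algorithms for curvature-constrained shortest paths," *SIAM J. Comput.*, vol. 30, 2001.

[16] J. Backer and D. Kirkpatrick, "A complete approximation algorithm for shortest bounded-curvature paths," in *ISAAC*, 2008.

[17] H. Busemann, "The isoperimetric problem in the Minkowski plane," *Amer. J. Math.*, vol. 69, 1947.

[18] V. N. Berestovskii, "Geodesics of nonholonomic left-invariant intrinsic metrics on the Heisenberg group and isoperimetric curves on the Minkowski plane," *Siberian Math. J.*, vol. 35, 1994.

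[19] C. H. Papadimitriou, "An algorithm for shortest-path motion in three dimensions," *Inform. Process. Lett.*, vol. 20, 1985.

[20] E. M. Arkin, J. S. B. Mitchell, and C. D. Piatko, "Bicriteria shortest path problems in the plane," in *CCCG*, 1991.

## Appendix: Proofs

We use two elementary operations repeatedly.

*Averaging.* Consider a step of turning at most $\tau$, with net increments $\Delta s=\int v$ and $\Delta\theta=\int\omega$. Its cost is at least $N(\Delta s,\Delta\theta)$. Its displacement differs from $\Delta s\,\mathbf e_\theta$, where $\theta$ is its initial heading, by at most $\tau$ times its travel.

*Shunting.* To change the position by a vector of length $\delta$ and keep the heading, drive a distance $\ell\ge2\delta$, turn, drive back to the target, and undo the turn. This costs $O(\ell+\delta/\ell)$.

### A. Proof of Proposition 1

After reparametrization, Reeds–Shepp paths and plans of finite effort are motions with the stated costs. So both infima are at least $J^*$.

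For the converse, take any motion. By a partition of unity, choose a smooth vector field $\xi$ that vanishes near the start and goal positions and has positive inner product with the inward normal along every closed edge. For small $t>0$, the diffeomorphism $\mathrm{id}+t\xi$ maps $\mathcal F$ into its interior. Transporting headings by its derivative gives a motion whose velocities differ from the original ones by $O(t)(|v|+|\omega|)$. We may therefore assume positive clearance.

Cut the motion into steps of effort at most $\tau$, and replace each step by one with the same net increments.

- For the car, use one circular arc if $|\Delta\theta|\le|\Delta s|$. Otherwise use a forward and a backward arc of unit curvature, with lengths $(|\Delta\theta|\pm\Delta s)/2$.
- For $\ell_1$, use a segment followed by a turn in place.

By averaging, the cost does not increase, and the position error tends to zero uniformly as $\tau\to0$. The final error is removed at vanishing cost, by local controllability of the car [2], [3] or by shunting. This proves the claim for the car.

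The dual-headway controllers execute segments exactly. It remains to imitate a turn from $\theta_0$ to $\theta^*=\theta_0+\phi$ at an interior point $\mathbf y$. By subdivision and symmetry, assume $0<\phi<\pi/4$. Back up to $\mathbf y-\delta\mathbf e_{\theta_0}$, steer forward to $(\mathbf y+\delta\mathbf e_{\theta^*},\theta^*)$, and back up to $\mathbf y$.

During the middle motion, write $\rho=\|\mathbf x-\mathbf x^*\|$ and $\mathbf x_t^*-\mathbf x_h=z\,\mathbf e_\chi$. Then $|z/\rho-1|\le2\kappa$. Initially $\chi=\theta_0+\phi/2$, so the pose is in the forward domain of [1]. Differentiation gives
$$\dot\chi=\frac{\kappa|\dot\rho|}{z}\sin(\theta^*-\chi),\qquad \dot\theta=\frac{\kappa_rz}{\kappa\rho}\sin(\chi-\theta).$$
Hence the order $\theta\le\chi\le\theta^*$ persists. Since $\rho\to0$, the integral of $|\dot\rho|/z$ diverges. So $\chi\to\theta^*$, and $\theta$ increases to $\theta^*$. The turning is exactly $\phi$, the travel is $O(\delta)$, and all three hulls lie within $O(\delta)$ of $\mathbf y$. Let $\delta\to0$. ∎

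### B. Proof of Proposition 2

Put $k=2-e$. For a time interval $I$, let
$$\Lambda(I)=E(I)-(e-1)\Delta P-k\,\Delta X.$$
This quantity is additive, and its value for the whole maneuver is $E-kD$.

For a real number $q$, let $\varphi_q(Y)=e-1-q(Y-1)$. Suppose that $|\varphi_q(Y)|\le1$ throughout $I$ and that $(Y-1)P=0$ at both ends of $I$. Integrating (2) by parts and using (1) gives
$$\Lambda(I)\ge(q-k)\,\Delta X+\int_Ig(\varphi_q(Y))\,|\dot Y|\,dt.\tag{4}$$

Label each time with $Y>1$ by its alcove. By uniform continuity, the label changes finitely often. For each maximal run of equal labels, call the smallest closed interval containing it a *visit*. A visit may include returns to the main room. It begins and ends with $Y=1$ in the mouth of its alcove. Let $j_1,\dots,j_\nu$ be the labels of the visits. They do not depend on $e$.

If $\nu=0$, then (4) with $q=k$ proves the claim. Otherwise there are three kinds of intervals.

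*Before the first visit and after the last.* Here $Y$ covers exactly $[0,1]$. Taking $q=k$ gives $\Lambda\ge a/2$ for each of these two intervals.

*Between visits.* Here $Y\le1$ and $|\Delta X|\ge2$. If $\Delta X<0$, then $q=0$ gives $\Lambda\ge2k\ge a$. If $\Delta X>0$, let $y_0<1$ be the least value of $Y$ and take $q=k/(1-y_0)$. The robot descends to $y_0$ and returns, so
$$\Lambda\ge ky_0\,\Delta X+(1-y_0)a\ge a.$$

*During a visit to alcove $j$.* Here $\Delta X\le w_j$. Let $1+z$ be the largest value of $Y$. We claim that
$$\Lambda\ge h_jb-(k-e/h_j)w_j=B_j-a.$$
The right side is negative, because $e/h_j\le3/2$ and $h_jb\le0.004$. If $z\le e/k$, then $q=k$ gives $\Lambda\ge0$, which suffices. Otherwise $q=e/z<k$ is admissible, and it gives
$$\Lambda\ge zb-(k-e/z)w_j.$$
This bound decreases in $z$ on $(0,h_j]$, since $ew_j/h_j^2\ge1/(16e_0)>2\ge b$. The claim follows.

Summing over all intervals gives $E-kD\ge a+(\nu-1)a+\sum_i(B_{j_i}-a)$. ∎

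### C. Proof of Proposition 3

In this proof all functions of $e$ are evaluated at $e_0$, and $k=2-e_0$.

*Tuning.* The equations $B=0$ and $B'=c$ read
$$w=\frac{a+hb}{k-e_0/h},\qquad c=a'+hb'+\Big(1+\frac1h\Big)w.\tag{5}$$
Regard $w$ and $c$ as functions of $h\in[e_0,2e_0]$. Then $0.66<w<2.01$. By (3), $|a'|\le2$ and $|b'|\le2/e_0$, so $|c-w/h|\le9$. It follows that $c>990$ at $h=e_0$ and $c<680$ at $h=2e_0$.

The derivative $dw/dh$ has the sign of $b-we_0/h^2<0$. Hence $dc/dh\le2/e_0-w/h^2<-1$. So (5) has a unique solution for each $c\in[800,801]$, and bisection computes it as claimed.

*The motion.* Let $\varphi(Y)$ be piecewise linear, with values $1$, $e_0-1$ and $-1$ at $Y=0$, $1$ and $1+h$. Its slopes are $-k$ and $-e_0/h$. Define $F(Y)=-\int_0^Yg'(\varphi(y))\,dy$. Since $0\le g\le1$ and $e_0/h\ge\frac12$, we have $|F|\le3$. Choose $p_1$ and $p_2$ by
$$p_1+\int_0^1F=l-s,\qquad (p_1+p_2)h+2\int_1^{1+h}F=w.$$
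Then $296\le p_1\le504$ and $|p_1+p_2-c|\le15$, so $p_2\ge281$. The motion has five stages:

1. At $Y=0$, increase $P$ from $0$ to $p_1$.
2. Ascend to $Y=1+h$ with $P=p_1+F(Y)$.
3. At the top, decrease $P$ to $-p_2-F(1+h)$.
4. Descend to $Y=0$ with $P=-p_2-F(Y)$.
5. Increase $P$ to $0$.

The coordinate $X$ never decreases. The robot crosses $Y=1$ at $X=l$ and at $X=l+w$, so it stays in the alcove while $Y>1$.

Direct integration gives $F(1)=(\gamma-g(1))/k$ and
$$2\int_0^1F=\frac{a-2g(1)}k,\qquad \frac2h\int_1^{1+h}F=2F(1)+\frac{h(b-2\gamma)}{e_0}.$$
By (3) and (5), the sideways displacement is therefore
$$p_1+p_2+2\int_0^1F+w=\Big(1+\frac1h\Big)w+\frac{a-2\gamma}{k}+\frac{h(2\gamma-b)}{e_0}=c.$$

In all five stages, (2) holds with equality almost everywhere for $(\dot Y,\dot P)$ and $\varphi=\varphi(Y)$. Integrating by parts,
$$E=k(c-w)+\frac{e_0}{h}w+a+hb=kc+B=kc.\qquad∎$$

### D. Proof of Theorem 1

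*Encoding.* Take positive integers $s_1,\dots,s_m$ and a target $0<s_0\le A:=\sum_{i\ge1}s_i$. Put $M=mA+m+1$ and $u=1/(4mM^{m+1})$. For $1\le i\le m$ and $\sigma\in\{0,1\}$, let
$$c_{i\sigma}=800+u(M^i+\sigma s_i),\qquad D=800m+u\Big(s_0+\sum_{i=1}^mM^i\Big).$$
A multiset of the numbers $c_{i\sigma}$ with sum $D$ must have exactly $m$ elements. Comparing digits in base $M$ shows that it contains exactly one element for each $i$, and that the chosen values of $\sigma$ solve the Subset Sum instance.

Build the room that has, for each $(i,\sigma)$, the alcove tuned to $c_{i\sigma}$ with left end $800(i-1)+300+200\sigma$.

*Solvable instances.* Concatenate the motions of Proposition 3 for the chosen alcoves. The $i$th starts within $1/4$ of $800(i-1)$, so the proposition applies. The flat cost is $E_0:=(2-e_0)D$.

*Unsolvable instances.* For any sequence of $\nu$ alcoves, $\sum c_{j_i}-D$ is a nonzero integer multiple of $u$. If $\nu\ge2m$, it exceeds $\nu+1$. So in all cases
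$$\Big|\sum c_{j_i}-D\Big|\ge\frac{u(\nu+1)}{2m}.$$
By concavity, $\gamma$ is $(2/e_0)$-Lipschitz for $|e-e_0|\le e_0/2$. By (3), every $B_j'$ is therefore Lipschitz with an absolute constant $L$, which we take to be an integer with $L\ge1/e_0$. Proposition 2 with $e=e_0+\delta$ gives
$$E-E_0\ge\delta\Big(\sum c_{j_i}-D\Big)-\nu L\delta^2.$$
Choose $|\delta|=u/(4mL)$, with the sign that makes the first term positive. Then
$$E-E_0\ge(\nu+1)\Gamma,\qquad \Gamma:=\frac{u^2}{16m^2L}.$$

*Rounding.* Round all $h_j$ and $w_j$ upward to rationals, within the allowed ranges, so that each $B_j(e)$ changes by at most $\Gamma/2$. This needs $O(\log(1/\Gamma))$ bits, which is polynomial. The room only grows, so solvable instances keep a maneuver with $E=E_0$. In unsolvable instances, Proposition 2 now gives $E-E_0\ge(\nu+1)\Gamma-\nu\Gamma/2\ge\Gamma$.

*Return to the unicycle.* Dilate the room by a small rational factor $\mu$, and let both headings point along the $Y$ axis. A motion of cost at most $2\mu D$ has $|P|\le4\mu D$. The dilated maneuver of a solvable instance satisfies the same bound. By Lemma 1, the cost of each such motion is $\mu E\,(1+O(\mu^2D^2))$, where $E$ is its flat cost before dilation.

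Choose $\mu$, with polynomially many bits, so that $\mu^2D^3$ is a small enough multiple of $\Gamma$. Since $E_0+\Gamma<2D$, we get $J^*\le\mu(E_0+\Gamma/4)$ in solvable instances and $J^*\ge\mu(E_0+3\Gamma/4)$ otherwise.

Finally, move both end poses forward by $\mu\Gamma/16$. They become interior, and $J^*$ changes by at most $\mu\Gamma/8$. The threshold $\mu(E_0+\Gamma/2)$ separates the two cases.

For a rational polygonal norm, $g$ is piecewise linear with rational data, so the constants are rational. For $\ell_2$, we have $g(\varphi)=\sqrt{1-\varphi^2}$, and the constants are values of elementary functions. In general, their leading bits form a polynomial advice string. ∎

### E. Proof of Lemma 2

(i) The visible part of an edge can end inside the disc only if a vertex is visible inside the disc, and there is no such vertex. So $K(\mathbf x)$ is the disc with finitely many pairwise disjoint caps removed, and it is convex.

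Suppose that a line leaves $K(\mathbf x)$ within distance $\ell<r(\mathbf x)$ on both sides of $\mathbf x$. It does so through two chords. Let $f_1,f_2$ be the signed distances to their lines, positive on the side of $K(\mathbf x)$, so that $f_i(\mathbf x)\le\ell$. The two functions are never both negative in the disc. Moving from $\mathbf x$ in the direction $-\nabla(f_1+f_2)$ shows that $\|\nabla(f_1+f_2)\|\le2\ell/r(\mathbf x)$. Hence $f_1+f_2\le4\ell$ on the disc. At the center of an inscribed disc of radius $R$, this sum is at least $2R$. Therefore $\ell\ge R/2$.

(ii) The collinear case is trivial. Otherwise, take the convex hull of $\mathbf z$, $\mathbf x'$ and the closure of the part of the triangle outside $\mathcal F$. No edge of $\mathcal F$ crosses the two free sides. So the part of the boundary of this hull that faces $\mathbf x$ is the required chain. All its points are visible from $\mathbf x$.

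(iii) The first edge lies in the angle of the triangle at $\mathbf z$, which is $O(\delta/\ell)$. The last edge starts at distance at least $\ell$ from $\mathbf x$ and within $\delta$ of $[\mathbf z,\mathbf x]$, so it deviates by $O(\delta/\ell)$ as well. By convexity, the other directions vary monotonically between these two. ∎

### F. Proof of Lemma 3

(i) By continuity, we may assume that the part contains neither end of the leg. Use its initial pose as the reference. The variation of $P$ is at most $2\lambda$, and (1) gives
$$X(t)=\int_0^t\big(Y(t)-Y(s)\big)\,dP(s).\tag{6}$$
Let $C_t$ be the convex hull of the positions up to time $t$, and let $\ell_t$ be its extent in $Y$. By (6), $|X|\le2\lambda\ell_t$ on $C_t$. For each $\mathbf u\in C_t$, some position $\mathbf z$ visited by time $t$ differs from $\mathbf u$ in $Y$ by at least $\ell_t/2$. Then either $\mathbf z=\mathbf u$, or $[\mathbf z,\mathbf u]$ makes an angle of at most $9\lambda$ with the heading line at $\mathbf z$.

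Consequently, if $C_t\subseteq\mathcal F$, then $C_t$ contains no point of $V$, since the robot would aim at it. A small convex neighborhood of $C_t$ then contains no vertex either, so edges meet it only in full chords. The component of its intersection with $\mathcal F$ that contains $C_t$ is thus convex. Hence $C_{t'}\subseteq\mathcal F$ for slightly larger $t'$. The condition $C_t\subseteq\mathcal F$ is also closed in $t$, so it holds throughout.

Now let $\ell\ge d/2$ be the extent of $C$ in $Y$, and suppose that $r(\mathbf x)<\lambda\ell$ at a visited position $\mathbf x$. Choose $\mathbf z$ for $\mathbf x$ as above. Apply Lemma 2(ii), with $\mathbf x'$ the nearest visible point of $V$. The first edge of the chain ends in $V$, has length at most $2\lambda$, and deviates from $[\mathbf z,\mathbf x]$ by at most $3\lambda$. So the robot at $\mathbf z$ aims at a point of $V$, a contradiction.

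(ii) Within distance $\lambda r_0$ of $\mathbf u\in V$, the point $\mathbf u$ is visible. Let $H$ be its distance from the heading line. Since the robot does not aim at $\mathbf u$,
$$\lambda\|\mathbf x-\mathbf u\|<H\le\|\mathbf x-\mathbf u\|.$$
Also $|\dot H|\le\|\mathbf x-\mathbf u\|\,|\omega|\le H|\omega|/\lambda$. So during a stay in this disc, $\|\mathbf x-\mathbf u\|$ varies by a factor of at most $\exp(W/\lambda)/\lambda$. A leg therefore cannot contain both a point closer than $r_{\min}$ to $\mathbf u$ and a point at distance $\lambda r_0$ from it. ∎

### G. Proof of Lemma 4

Let $\mathbf x_0,\mathbf x_1$ be the endpoints, and put $\zeta=\eta^3/(2W)$.

*Case 1: $C$ has width at most $\zeta d$.* Choose coordinates with $|X|\le\zeta d$ on $C$, and let $\psi$ be the heading measured from the $Y$ axis. On any interval where $|\sin\psi|\ge\eta$, integrating $\dot Y=\dot X\cot\psi$ by parts gives
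$$|\Delta Y|\le\zeta d\,(2/\eta+W/\eta^2)\le\eta d.\tag{7}$$
Since the endpoints are at least $d/4$ apart, there are a first time $t_1$ and a last time $t_2$ with $|\sin\psi|\le\eta$. Write $\psi(t_i)=j_i\pi+O(\eta)$ with $j_i\in\mathbb Z$.

Between these times there are $|j_1-j_2|\le W$ disjoint intervals on which $|\sin\psi|\ge\eta$ and the heading changes by $\pi-O(\eta)$. On these intervals, and on $[0,t_1]$ and $[t_2,T]$, bound the cost below by the heading change. Elsewhere bound it below by the travel. By (7),
$$J\ge|\psi(t_1)-\psi(0)|+\pi|j_1-j_2|+|\psi(T)-\psi(t_2)|+\|\mathbf x_1-\mathbf x_0\|-O(\eta W^2).$$

Now turn at $\mathbf x_0$ to the heading near $j_1\pi$ that is parallel to the chord. Drive along the chord, and turn to the final heading. This scheme has all the required properties.

*Case 2: $C$ has width greater than $\zeta d$.* A planar convex set contains a disc whose radius is a third of its width. So $C$ contains a disc of radius $\zeta d/3$. Shrinking this disc toward $\mathbf x_i$ by the factor $\lambda/4$ shows that $K(\mathbf x_i)$ contains a disc of radius $R=\lambda\zeta d/12$.

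*Step (a): gaining clearance.* Shrink the motion toward the center of the first disc by the factor $1-\xi$, where $\xi=\eta^2R/d$. The headings are unchanged and the cost does not increase. The new motion is at distance at least $\delta d$ from the boundary of $C$, where $\delta=\xi\zeta/3$.

Join each old end pose to the new one by shunting with length $\eta R$. By Lemma 2(i), this is possible within $K(\mathbf x_i)$, and it costs $O(\eta W)$. The remaining steps modify only the shrunken motion.

*Step (b): bounding the travel relative to $d$.* Let $\sigma$ be a small constant multiple of $\eta\delta/W$. If $d>\eta\sigma/W$, do nothing. Otherwise cut the motion into $O(W/\sigma)$ steps of effort at most $\sigma$.

In each step, use the initial pose as the reference. Let $P_\pm$ be the masses of the positive and negative parts of $dP$, and let $Y_\pm$ be the averages of $Y$ with respect to them. If a mass is zero, take the corresponding average to be $0$. Replace the step as follows: drive to $Y_+$, increase the slope by $P_+$, drive to $Y_-$, decrease the slope by $P_-$, and drive to the final value of $Y$.

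By (6), the final pose is unchanged. The new step stays in the $Y$ range of the old one, and both have $|X|=O(\sigma d)$. So it stays within $\delta d/8$ of the old step. Its turning grows by a factor of at most $1+O(\sigma^2)$, and its travel is $O(d)$. The total cost grows by $O(\sigma^2W+dW/\sigma)=O(\eta)$.

In either case, the turning is now $O(W)$. The travel is at most $Ud$, where $U$ is a constant multiple of $W^2/(\eta\sigma)$.

*Step (c): averaging.* Cut the motion into $m=O(U/\tau)$ steps, each of travel at most $\tau d$ and turning at most $\tau$. Replace each step by the arc with the same net increments. If $|\Delta s|<\tau d/m$, use only the turn in place. The headings at the ends of the steps are unchanged, and the accumulated position error is $O(\tau Ud)$.

Each arc is a symmetric fillet of weight at most $(1+\tau^2)N(\Delta s,\Delta\theta)$. Remove the final position error by shunting with length $\eta\delta d/W$.

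Take $\tau$ to be a small constant multiple of $\eta^2\delta/(UW)$. Then Step (c) adds $O(\eta)$ to the cost bound. All its segments and triangles lie in $C$, at distance at least $\delta d/2$ from the boundary of $C$, and hence from $V$. All parameters are inverse polynomials in $W$, $1/\lambda$ and $1/\eta$, which gives $M$. ∎

### H. Proof of Proposition 4

Let $\lambda$ be a small constant multiple of $\varepsilon/n$. We modify the given motion in three steps.

*Step 1: passing through each vertex once.* Let $\mathbf u_0$ be the start position and $t_0^-=0$. Let $t_i^+$ be the last time at which the robot aims at $\mathbf u_i$. Stop if $\mathbf u_i$ is the goal position. Otherwise let $t_{i+1}^-\ge t_i^+$ be the first time at which it aims at a point of $V$ not yet used, and call that point $\mathbf u_{i+1}$. These times exist because aiming is a closed condition and the final pose aims at the goal.

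Replace the motion on $[t_i^-,t_i^+]$ by a segment to $\mathbf u_i$, a turn there, and a segment to $\mathbf x(t_i^+)$, with turns of size $O(\lambda)$ at both ends. We call these segments *connectors*. The replacement costs at most $|\theta(t_i^+)-\theta(t_i^-)|+O(\lambda)$, so the total cost grows by $O(n\lambda)$. What remains of the original motion is at most $n$ legs.

If a leg lies within $\lambda r_0$ of some $\mathbf u\in V$, replace it by a turn in place at $\mathbf u$. An adjacent connector either ends at $\mathbf u$, and then disappears, or has length at least $r_0/2$. In the latter case, reattach it to $\mathbf u$ by Lemma 2(ii) and (iii), at extra cost $O(\lambda)$. By Lemma 3(ii), we have $r\ge r_{\min}$ on all other legs. We also have $r\le W$ on them, because the start position belongs to $V$.

*Step 2: forming convex blocks.* Cut the remaining legs into at most $W/\lambda+n$ pieces of effort at most $\lambda$. Let $\eta$ be a small constant multiple of $\varepsilon/(W^2(W/\lambda+n))$. Traverse each leg and form blocks as follows.

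At the current time $s$, let $s'$ be the first time in the leg at which the distance from $\mathbf x(s)$ reaches $\eta r(\mathbf x(s))$. Let $s''>s$ be the next end of a piece. The next block is $[s,\max(s',s'')]$.

If $s'$ does not exist, replace the rest of the leg by a turn in place at $\mathbf x(s)$. The following connector is at least as long as the value of $r$ at its starting point. So Lemma 2 reattaches it at extra cost $O(\eta W)$.

Each block reaches a new end of a piece, so there are at most $W/\lambda+n$ blocks. A block either lies in one piece, or lies in $K(\mathbf x(s))$ within distance $\eta r(\mathbf x(s))$ of $\mathbf x(s)$. Let $d$ be its diameter. By Lemmas 3(i) and 2(i), its convex hull lies in $\mathcal F$ and has no point of $V$ in its interior, and $r\ge\lambda d/2$ along the block. Moreover, $d\ge\eta r(\mathbf x(s))\ge\eta r_{\min}$, so $r\le2d/\eta$ on the hull.

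If the endpoints of a block are closer than $d/4$, split it at a position at distance at least $d/2$ from its start. Apply Lemma 4 to all resulting parts.

We obtain a scheme of weight at most $J+\varepsilon/2$. There is an explicit $Q$, polynomial in $W$ and $1/\varepsilon$, such that the scheme has at most $Q$ primitives and every control point $\mathbf y\notin V$ has these properties:

- $r_{\min}/Q\le r(\mathbf y)\le Q$.
- Every segment or fillet side at $\mathbf y$ has length at least $r(\mathbf y)/Q$.
- Every fillet triangle at $\mathbf y$ tolerates displacements of size $r(\mathbf y)/Q$.

For connector edges, the length bound holds because each of them has an endpoint in $V$.

*Step 3: rounding.* Let $\rho$ be a small constant multiple of $\varepsilon/Q^2$, and triangulate $\mathcal F$. For each power of two $s$ between $\rho r_{\min}/(4Q)$ and $Q$, consider the squares of the grid of side $s$ that come within $4s/\rho$ of $V$. Choose a rational point in each nonempty intersection of such a square with a triangle. Let $S$ consist of these points and $V$. Then
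$$|S|=O\big(n^2\rho^{-2}\log(Q/(\rho r_{\min}))\big).$$
So $S$ is computable in polynomial time, and it depends on neither the motion nor $N$.

For a control point $\mathbf y\notin V$, choose $s$ with $\rho r(\mathbf y)/4<s\le\rho r(\mathbf y)/2$. Move $\mathbf y$ to the chosen point in its square and triangle. This point is visible from $\mathbf y$ and within $\rho r(\mathbf y)$ of it.

Fillet triangles stay in $\mathcal F$. Replace each segment by the chains of Lemma 2, moving one endpoint at a time. Lengths and directions change by $O(\rho Q)$ per primitive, and turns in place absorb the heading mismatches. After consecutive turns are merged, the result is a path in $G(S)$. Its weight has grown by $O(\rho Q^2)\le\varepsilon/2$. ∎

### I. Proof of Theorem 2

Assume that $\varepsilon$ is small and the poses are distinct. Then $J^*\ge2^{-\beta}$ for some $\beta$ polynomial in the input size. Build the roadmap of Proposition 4 with $W=3n/\varepsilon$ and additive error $\varepsilon^2$. Run Dijkstra's algorithm, with weights rounded upward to polynomially many bits.

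If $\varepsilon\le J^*\le n/\varepsilon$, then near-optimal motions have effort at most $W$. So the result has weight at most $(1+O(\varepsilon))J^*$.

If $J^*>n/\varepsilon$, consider the Euclidean shortest path with turns in place at its vertices. It is a path in the roadmap, and its weight is at most $J^*+O(n)=(1+O(\varepsilon))J^*$.

To cover $J^*<\varepsilon$, repeat the computation after dilating the instance about the start pose by $\mu=2,4,\dots,2^\beta$. These dilations are rational maps. Keep only results of weight at most $4\varepsilon$. By Lemma 1, a kept result maps back to a motion whose cost is at most $1+O(\varepsilon^2)$ times its weight divided by $\mu$. Its circular arcs become elliptical arcs.

If $J^*<\varepsilon$, one of these dilations has $\varepsilon\le\mu J^*<2\varepsilon$. For it, Lemma 1 and Proposition 4 give a weight of at most $(1+O(\varepsilon))\mu J^*\le4\varepsilon$.

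Among the undilated result, for which $\mu=1$, and the kept results, return the one with the least weight divided by $\mu$. This number and the cost of the returned motion are both within a factor $1+O(\varepsilon)$ of $J^*$. Dividing $\varepsilon$ by a constant completes the proof. ∎
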